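\documentclass[pre,aps,onecolumn]{revtex4}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{A sharp memory threshold for myopic agents in the co-action minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the co-action minority game in which each of $N$ agents remembers her own last $m$ choices and maximizes her pay-off on the next day. We prove that, for large $N$, the best efficiency attainable in equilibrium changes abruptly at $\alpha=2^m/N=1$. If $\alpha\le\alpha_0<1$, then in every co-action equilibrium, with probability tending to one, all agents toss fair coins for the first $cN/\ln^2N$ days, whatever is announced about past attendances. If the whole record is public, they do so for $\exp(cN/\ln N)$ days. For $1<\alpha\le N$, we construct a delayed win-stay lose-shift strategy without trapping states, under which the mean square attendance difference falls from $N$ to $O(1)$ in $O(\ln N\ln\ln N)$ days. It is an exact co-action equilibrium if only the attendance of $m$ days ago is announced. If all the last $m$ attendances are announced, it is an equilibrium once an agent may doubt, with probability at most $N^{-1/3}$, that another agent with her history will reason as she does. The result for $\alpha<1$ allows such doubt too. We also determine the steady state of this strategy for $N\to\infty$.
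\end{abstract}

\maketitle

\section{Introduction}
\label{sec1}

In the minority game of Challet and Zhang \cite{cz}, an odd number $N$ of agents choose each day between two restaurants, and those in the emptier one win. The best known feature of the game is a phase transition. For adaptive agents who look back $m$ days, the control parameter is $\alpha=2^m/N$ \cite{savit}. With two strategies per agent, the replica method places the transition at $\alpha_c\approx0.3374$ \cite{cmz}.

Sasidevan and Dhar \cite{sd} asked how well rational agents could do in the same game. For agents who look back one day, they observed that a Nash equilibrium can freeze the system, with the same majority losing for ever. They proposed the co-action equilibrium instead, in which an agent chooses her mixed strategy knowing that everyone in the same situation will choose the same one. They solved this game for $N\le7$ and $m=1$. For large $N$, the first departure from random play that they found needs a time horizon of order $N^{3/4}$. They left longer memories open, noting that the optimization is complicated even for three agents. Rajpal and Dhar \cite{rd} later treated agents with unlimited memory and an infinite horizon, and gave a protocol that reaches a perfectly efficient cycle in a time of order $N$. We know of no earlier results on co-action equilibria of this game with finite $m>1$. In particular, it was not known whether the dependence on $\alpha$ has a counterpart for these agents.

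We show here that it has, and that the critical value is exactly $\alpha_c=1$. Our agents are myopic: they care only about the next day. For $\alpha<1$ and large $N$, every equilibrium coincides with coin tossing, with high probability, up to times at least of order $N/\ln^2N$. For $1<\alpha\le N$ there is an equilibrium in which, after a short transient, the mean number of winners is within a constant of the maximum. This equilibrium is exact when the agents are shown one particular past attendance, and it needs a vanishing perturbation of the equilibrium concept when they are shown all recent ones. Thus about $\log_2N$ days of memory can take the place of a long time horizon.

The threshold has a simple origin. Call two agents twins if they made the same choices on the last $m$ days. An agent who considers a change of strategy expects her twins to change with her. Without twins she reasons as in a Nash equilibrium, and with many twins she has to avoid crowding with them. A typical agent has $1/\alpha$ twins, and the two effects balance when she expects exactly one.

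Two earlier ideas enter our argument. Win-stay lose-shift rules for this game go back to Reents, Metzler and Kinzel \cite{reents}. Dhar, Sasidevan and Chakrabarti \cite{dsc} made the shift probability depend on the imbalance and found relaxation in $\ln\ln N$ steps, but had to impose resets to leave the trapping state. We interleave $m$ copies of such a rule, with new shift probabilities. Also, Marsili and Challet \cite{mc} found that the volatility of adaptive agents with linear pay-offs drops from order $N$ to order one when they correct for their own market impact. We shall see that twins act as a negative correction of this kind. Most of our work goes into excluding all other equilibria for $\alpha<1$, with the discontinuous pay-off and with the number of twins unknown to the agents.

The paper is organized as follows. Section \ref{sec2} defines the game, and Sec.~\ref{sec3} states the results. In Sec.~\ref{sec4} we derive an inequality that every equilibrium obeys. Sections \ref{sec5} and \ref{sec6} treat the two phases, and Sec.~\ref{sec7} the steady state for large $N$. We conclude in Sec.~\ref{sec8}.

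\section{The co-action minority game with memory}
\label{sec2}

\subsection{Pay-offs and efficiency}

Let $N=2M+1$. On day $t=1,2,\dots$, agent $j$ chooses $a_j(t)=+1$ (restaurant A) or $-1$ (restaurant B). We write
\begin{equation}
Z(t)=\sum_ja_j(t),\qquad |Z(t)|=2\Delta(t)+1 .
\end{equation}
The $M-\Delta(t)$ agents in the minority get pay-off $1$, and the others get $0$. The volatility is $\sigma^2(t)=\langle Z(t)^2\rangle$. The inefficiency parameter of \cite{sd} is $\eta(t)=\langle\Delta(t)\rangle/\langle\Delta\rangle_{rand}$, where $\langle\Delta\rangle_{rand}\sim\sqrt{N/2\pi}$ is the value for coin tossing.

\subsection{Common and private information}

On day $t$ all agents know the date and a \emph{bulletin} $b(t)$, which is a prescribed function of $Z(1),\dots,Z(t-1)$. Each agent also knows her \emph{history} $h$, the list of her own choices on the last $m'=\min(m,t-1)$ days. She knows nothing else about the past. We single out two kinds of bulletin.
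\begin{itemize}
\item A \emph{complete} bulletin contains the last $m'$ values of $Z$, and possibly older ones. An agent then knows her last $m'$ pay-offs too. This is the information proposed in \cite{sd}.
\item The \emph{short} bulletin is $b(t)=Z(t-m)$, and is empty for $t\le m$.
\end{itemize}
For $m=1$ the short bulletin is complete.

A strategy assigns a \emph{bias} $x_h\in[-1,1]$ to every state $(t,b,h)$. An agent in that state goes to A with probability $(1+x_h)/2$, independently of the others. All agents use the same strategy.

\subsection{Co-action equilibrium}

The \emph{twins} of an agent are the other agents with the same history. Consider a state $(t,b,h)$ of positive probability. Let $u(y)$ be the probability that a marked agent wins on day $t$, given that she is in this state, if she and her twins use the bias $y$ on that day and everyone else keeps to the strategy. The strategy is a \emph{co-action equilibrium} if $y=x_h$ maximizes $u$ in every such state. For $m=1$ this is the condition of Sec.~VI of \cite{sd}, with discount parameter $\lambda=0$.

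We also allow the agent some doubt about her twins. Suppose that each twin follows her to $y$ independently with probability $\omega$, and otherwise keeps $x_h$. This is the form of the partly Kantian preferences of Alger and Weibull \cite{aw}. The strategy is an \emph{equilibrium with doubt $\epsilon$} if, in every state of positive probability, $x_h$ is optimal for some $\omega_h\in[1-\epsilon,1]$. The case $\epsilon=0$ is the exact co-action equilibrium.

\begin{lemma}
\label{coin}
If the strategy prescribes $x_h=0$ for all $h$ at some date and bulletin, then the equilibrium condition holds there, for every $\omega$.
\end{lemma}

\begin{proof}
Fix the group formed by the marked agent and her followers. Let it have $n$ members, and let $z$ be the sum of their choices. The sum $Y$ of the other choices is symmetric, so $\Phi(z)=\E_Y\sgn(z+Y)$ is odd and nondecreasing. Each member wins with probability $\frac12-\E[z\Phi(z)]/2n$, and $z\Phi(z)$ is a nondecreasing function of $|z|$. The likelihood ratio of $|z|$ under the biases $y$ and $0$ is proportional to $\cosh(|z|\artanh y)$, which is also nondecreasing. Hence $y=0$ is optimal.
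\end{proof}

So coin tossing is always an equilibrium. The question is when there is a better one.

\section{The two phases}
\label{sec3}

\begin{theorem}[Crowded phase]
\label{thm1}
Fix $0<\alpha_0<1$ and $0\le\epsilon<1-\alpha_0$. There is $c>0$ such that the following holds for all large odd $N$ and all $m$ with $2^m\le\alpha_0N$. In every equilibrium with doubt $\epsilon$, with probability at least $1-e^{-cN/\ln N}$, all agents use the bias $0$ on each of the first $T$ days. Here $T=cN/\ln^2N$ for an arbitrary bulletin, and $T=e^{cN/\ln N}$ if the bulletin is the whole attendance record. In particular, $\sigma^2(t)/N\to1$ and $\eta(t)\to1$ uniformly for $t\le T$.
\end{theorem}

\begin{theorem}[Coordinated phase]
\label{thm2}
Let $N$ be odd and large, and $N<2^m\le N^2$. For the short bulletin, and for any complete bulletin, the strategy defined in Sec.~\ref{strategy} has the following properties.
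\begin{enumerate}
\item[(a)] For all $t>t_*=m\lceil\log_2\log_2N\rceil$ we have $\sigma^2(t)\le72$, and hence $\eta(t)=O(N^{-1/2})$.
\item[(b)] With the short bulletin it is an exact co-action equilibrium.
\item[(c)] With a complete bulletin it is an equilibrium with doubt $N^{-1/3}$. For $t>t_*+m$, the largest gain available on day $t$ to an agent who is followed by all her twins has mean $O(\ln N/N)$.
\end{enumerate}
\end{theorem}

The gain in (c) is small compared with the benefit of coordination, which is of order $N^{-1/2}$ per agent per day. Together with Lemma~\ref{coin}, the two theorems locate the transition, with the same equilibrium concept on both sides.

\begin{corollary}
Let $N\to\infty$ with $2^m/N\to\alpha<\infty$ and $\ln^2N\le t\le N/\ln^3N$. Let $\eta^*$ be the infimum of $\eta(t)$ over exact equilibria with the short bulletin, or over equilibria with doubt $N^{-1/3}$ and a complete bulletin. Then $\eta^*\to1$ if $\alpha<1$, and $\eta^*\to0$ if $\alpha>1$.
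\end{corollary}

The steady state of the coordinated phase is described by a Markov chain on $\Delta=0,1,2,\dots$. In the state $\Delta$, draw a Poisson variable $R$ whose mean $\mu_\Delta$ is the unique positive solution of
\begin{equation}
\label{poisson}
\Pr(R>\Delta)-\Pr(R<\Delta)=\frac1\alpha\Pr(R=\Delta).
\end{equation}
The next state $\Delta'$ is given by $2\Delta'+1=|2\Delta+1-2R|$. In particular,
\begin{equation}
\mu_0=\ln(1+1/\alpha).
\end{equation}

\begin{theorem}[Steady state]
\label{thm3}
For $1\le\alpha<\infty$ this chain has a unique stationary law $\pi_\alpha$. Let the agents use the strategy of Theorem~\ref{thm2}, with $N\to\infty$, $2^m/N\to\alpha$ and $(t-t_*)/m\to\infty$. Then the law of $\Delta(t)$ tends to $\pi_\alpha$, and $\sigma^2(t)\to\sum_\Delta(2\Delta+1)^2\pi_\alpha(\Delta)$. An agent who loses in an $(M,M+1)$ split on day $t$ wins $m$ days later with probability tending to $1/(1+\alpha)$.
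\end{theorem}

\section{The self-consistency condition}
\label{sec4}

Fix a date and a bulletin. For given histories $h_1,\dots,h_N$, write $x_j=x_{h_j}$. Let $\kappa_j$ be the number of twins of $j$, and put $w_j=\omega_{h_j}\kappa_j$. In Secs.~\ref{sec4} and \ref{sec5}, $\E$ is the average over the independent choices of the day, and $\langle\cdot\rangle$ is an average over histories. Define
\begin{equation}
X=\sum_jx_j,\qquad S=\sum_jx_j^2,\qquad s=\E\sgn Z .
\end{equation}
The function $s$ is multilinear and odd in $(x_1,\dots,x_N)$. Its derivatives are
\begin{equation}
\tau_j=\frac{\partial s}{\partial x_j}=\Pr(Z-a_j=0),\qquad s_{ij}=\frac{\partial^2s}{\partial x_i\partial x_j}.
\end{equation}
Conditioning on $a_j$ gives
\begin{equation}
\label{own}
\E[a_j\sgn Z]=x_js+(1-x_j^2)\tau_j ,
\end{equation}
and agent $j$ wins with probability $(1-\E[a_j\sgn Z])/2$.

Let $j'$ be any twin of $j$. The derivative of (\ref{own}) with respect to $x_j$ is $s-x_j\tau_j$, and that with respect to $x_{j'}$ is $x_j\tau_j+(1-x_j^2)s_{jj'}$. Therefore
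\begin{equation}
-2u'(x_h)=\Big\langle s-x_j\tau_j+w_j\big[x_j\tau_j+(1-x_j^2)s_{jj'}\big]\;\Big|\;b,\ h_j=h\Big\rangle .
\end{equation}
An agent can always reduce her bias, so in equilibrium $x_hu'(x_h)\ge0$. Averaging over $h$ and summing over $j$, we get
\begin{equation}
\label{gamma}
\langle\Gamma\,|\,b\rangle\le0,\qquad
\Gamma=Xs+\sum_j(w_j-1)x_j^2\tau_j+\sum_jw_jx_j(1-x_j^2)s_{jj'} .
\end{equation}

Put $\xi=\max_h|x_h|$. Both $s$ and $s_{ij}$ vanish when all biases are zero, and all their partial derivatives are bounded by $1$. So $|X|$, $|s|$ and $|s_{ij}|$ are at most $N\xi$, and
\begin{equation}
\label{crude}
|\Gamma|\le3N^3\xi^2 .
\end{equation}

Equation (\ref{gamma}) suggests where the transition lies. For small biases and few twins, $\Gamma$ is roughly proportional to $X^2-\sum_j(1-w_j)x_j^2$. This is the function minimized by the adaptive agents of \cite{mc}, with their impact parameter replaced by $1-w_j$. Without doubt, the mean of $1-w_j$ is about $1-1/\alpha$. We now show that for $\alpha<1$ the average of $\Gamma$ is positive for nonzero biases of any size.

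\section{The crowded phase}
\label{sec5}

Put $\omega_0=1-\epsilon$, and choose $0<\delta\le1/10$ with $\omega_0/\alpha_0\ge1+4\delta$. Let $L=1/\delta$, and define
\begin{equation}
f(\kappa)=\min(\omega_0\kappa,L)-1-\delta .
\end{equation}
Constants in this section depend only on $\alpha_0$ and $\epsilon$, and $N$ is large.

We use three classical facts about a sum $B$ of independent Bernoulli variables with mean $\mu$ (see \cite{tang} for a survey). Its distribution is strictly log-concave on its support. Every mode lies between $\lfloor\mu\rfloor$ and $\lceil\mu\rceil$ \cite{darroch}. Finally \cite{js},
\begin{equation}
\label{median}
\Pr(B\ge\lfloor\mu\rfloor)\ge\tfrac12,\qquad \Pr(B\le\lceil\mu\rceil)\ge\tfrac12 .
\end{equation}

\subsection{Arbitrary biases}

For given histories, let $P_\pm=\Pr(Z=\pm1)$ and $\tau=P_++P_-$.

\begin{lemma}
\label{general}
For any histories and biases, the following hold.
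\begin{enumerate}
\item[(i)] $Xs\ge\frac12\tau|X|(|X|-5)\ge-4\tau$, and $Xs+N\tau\ge\E|Z|\ge1$.
\item[(ii)] $\tau_j=\tau_j^++\tau_j^-$, where $\tau_j^+$ is a nondecreasing and $\tau_j^-$ a nonincreasing function of $x_j$ as $j$ runs over the agents. Also $0\le\tau_j^\pm\le P_\pm$ and $\sum_j\tau_j^\pm=(M+1)P_\pm$.
\item[(iii)] For a constant $C$,
\begin{equation}
\label{main}
\Gamma\ge\frac{Xs}{10}+\tau\Big(\frac{X^2}{10}-C\Big)+\sum_j\big[f(\kappa_j)+\delta\big]x_j^2\tau_j .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity we may assume that all $|x_j|<1$. Write $p_j=(1+x_j)/2$.

We begin with (ii). Let $\tau_j^+=p_j\tau_j=\Pr(a_j=Z=1)$ and $\tau_j^-=(1-p_j)\tau_j=\Pr(a_j=Z=-1)$. The bounds are clear, and the sum rule holds because $M+1$ agents are in the majority when $|Z|=1$. The monotonicity follows from
\[
\tau_j^\pm-\tau_i^\pm=\pm(p_j-p_i)\Pr(Z-a_i-a_j=\pm1).
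\]

The second part of (i) follows by summing (\ref{own}) over $j$ and using $\tau_j\le\tau$. For the first part, assume $X\ge0$ by symmetry. The attendance $B$ at A has mean $\mu=(N+X)/2$. Put $k=\lfloor\mu\rfloor-M-1$, so that $k\ge-1$ and $k>(X-3)/2$. If $k\ge0$, the distribution of $B$ is nondecreasing up to $\lfloor\mu\rfloor$. Then $P_+\ge P_-$, and (\ref{median}) gives $\Pr(B\ge M+1)\ge\frac12+kP_+$. Hence $s\ge k\tau$. If $k=-1$, then $X<1$, and (\ref{median}) gives $s\ge-2P_-$. In both cases $s\ge\tau(X-5)/2$.

For (iii) we must bound the last sum in (\ref{gamma}). Tilt the law of each choice by the weight $e^{\theta a_l}$. The biases become $x_l(\theta)=\tanh(\artanh x_l+\theta)$, and we call their sum $X(\theta)$. If $j$ has a twin $j'$, let $Q_\pm=\Pr(Z-a_j-a_{j'}=\pm1)$, and define $\theta_j$ by $e^{2\theta_j}=Q_-/Q_+$. Otherwise put $\theta_j=0$. For an agent with a twin, $\tau_j=p_jQ_-+(1-p_j)Q_+$ and $s_{jj'}=(Q_--Q_+)/2$, which gives
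\begin{equation}
\label{tilt}
(1-x_j^2)s_{jj'}=\tau_j\,[x_j(\theta_j)-x_j].
\end{equation}
Under the tilt $\theta_j$, the values $\pm1$ of $Z-a_j-a_{j'}$ are equally likely. They are therefore its modes, and its mean lies in $[-1,1]$. Hence $|X(\theta_j)|\le3$.

Let $\theta_+$ and $\theta_-$ be the largest and the smallest of $0,\theta_1,\dots,\theta_N$. Each of $X(\theta_\pm)$ equals $X$ or lies in $[-3,3]$. Since $x_j(\theta)$ increases with $\theta$,
\[
\sum_j|x_j(\theta_j)-x_j|\le X(\theta_+)-X(\theta_-)\le|X|+6 .
\]
Let agent $i$ maximize $w_i|x_i|\tau_i$. By (\ref{tilt}), the last sum in (\ref{gamma}) has absolute value at most
\[
w_i|x_i|\tau_i(|X|+6)\le\tfrac34w_i^2x_i^2\tau_i+\tfrac13\tau(|X|+6)^2 .
\]
If $w_i\le4L$, the first term on the right is at most $12L^2\tau$. Suppose $w_i>4L$. Agent $i$ and her twins number more than $w_i$, so this term is at most three quarters of their contribution to $\sum_jw_jx_j^2\tau_j$. The remaining quarter still has weight $w_i/4>L$. In either case
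\[
\Gamma\ge Xs-\tfrac13\tau(|X|+6)^2-12L^2\tau+\sum_j[\min(w_j,L)-1]x_j^2\tau_j .
\]
Now apply (i) to $\frac9{10}Xs$. Since $\frac9{20}-\frac13>\frac1{10}$ and $w_j\ge\omega_0\kappa_j$, this gives (\ref{main}).
\end{proof}

\subsection{Small biases}

The constant $C$ makes (\ref{main}) useless near coin tossing. There we use the expansion
\begin{equation}
\label{fourier}
s=\sum_{k\ \rm odd}\hat s_k\,e_k(x_1,\dots,x_N),
\end{equation}
where $e_k$ is the $k$th elementary symmetric polynomial. The $\hat s_k$ are the Fourier coefficients of the majority function \cite{odonnell}. We have
\begin{equation}
\label{coeff}
\hat s_1=\binom{2M}{M}4^{-M}\sim\sqrt{\frac2{\pi N}},\qquad
\hat s_3=-\frac{\hat s_1}{N-2},\qquad
|\hat s_k|\le\binom Nk^{-1/2}\le\Big(\frac kN\Big)^{k/2},
\end{equation}
where the bound on $\hat s_k$ comes from Parseval's identity.

\begin{lemma}
\label{small}
There is a constant $\gamma>0$ such that, whenever $S\le2\gamma N$,
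\begin{equation}
\label{smallineq}
\Gamma\ge\hat s_1\sum_jf(\kappa_j)x_j^2 .
\end{equation}
\end{lemma}

\begin{proof}
We choose a small constant $\zeta\in(0,1)$ first, and then $\gamma\le\zeta/100$. We may assume $S>0$.

\emph{Case 1: $X^2\le\zeta N$.} Put $\beta^2=X^2+S\le2\zeta N$. Delete at most two of the $x_l$. The remaining ones have a sum of size at most $2\beta$, and a sum of squares at most $\beta^2$. For complex $z$, the inequality $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$ gives
\[
\Big|\prod_l(1+zx_l)\Big|\le\exp(2\beta|z|+2\beta^2|z|^2).
\]
Cauchy's estimate on the circle $|z|=\sqrt k/2\beta$ then yields $|e_k|\le(10\beta/\sqrt k)^k$ for $k\ge1$. (Bounds of this type appear in \cite{gy}.) In a derivative of (\ref{fourier}) of order $q\le2$, the term of degree $k\ge1$ is therefore at most
\[
|\hat s_{k+q}e_k|\le3(k+2)N^{-q/2}(10\beta/\sqrt N)^k .
\]
Summing these bounds for small $\zeta$, we get
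\begin{equation}
\label{expand}
s=\hat s_1[X+O(\zeta\beta)],\qquad
\tau_j=\hat s_1[1+O(\zeta)],\qquad
s_{jj'}=-\frac{\hat s_1}{N-2}[X-2x_j+O(\zeta\beta)].
\end{equation}

Let $K=\sum_{w_j>4L}w_jx_j^2$. As $\sum_jw_j\le N^2$, the Cauchy--Schwarz inequality gives $\sum_jw_j|x_j|\le N\sqrt K+4L\sqrt{NS}$. The term $-2x_j$ in (\ref{expand}) makes a nonnegative contribution to $\Gamma$. So the last sum in (\ref{gamma}), divided by $\hat s_1$, is at least
\[
-\frac N{N-2}\big[|X|+O(\zeta\beta)\big]\Big(\sqrt K+4L\sqrt{S/N}\Big)
\ge-\frac{X^2}2-\frac K2-O(\zeta+N^{-1/2})\beta^2 .
\]
Adding the other two terms of (\ref{gamma}), we find for small $\zeta$
\[
\frac\Gamma{\hat s_1}\ge\frac{X^2}2+\frac K4+\sum_{w_j\le4L}w_jx_j^2-S-O(\zeta+N^{-1/2})\beta^2 .
\]
Fix $\zeta$ so that the error is at most $\delta\beta^2=\delta X^2+\delta S$. This gives (\ref{smallineq}).

\emph{Case 2: $X^2>\zeta N$.} Here $Xs\ge0$ by Lemma~\ref{general}(i). The last sum in (\ref{main}) is at least $-\tau S$, so
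\[
\Gamma\ge\frac{Xs}{10}+\frac{\zeta}{20}N\tau\ge\frac\zeta{20}(Xs+N\tau)\ge\frac\zeta{20}\,\E|Z| .
\]
The variance of $Z$ is $N-S\ge N/2$. By the Berry--Esseen theorem, $\E|Z|$ is at least an absolute constant times $\sqrt N$. The right side of (\ref{smallineq}) is at most $2L\gamma\sqrt N$, so it suffices to take $\gamma$ small.
\end{proof}

\subsection{Averaging over the histories}

Suppose that the last $m'$ days were played by coin tossing. Before the attendances are known, the histories are independent and uniform on $2^{m'}$ values. We call this the \emph{free} law, and put $\rho=N/2^{m'}\ge1/\alpha_0$. Now condition on the \emph{window} $W=(Z_1,\dots,Z_{m'})$ of values of $Z$ on these days. The sets of visitors to A on the $m'$ days are then independent uniform subsets of the given sizes.

\begin{lemma}
\label{positive}
There is a constant $c_2>0$ with the following property. Call $W$ typical if $\sum_d|Z_d|\le c_2N$. For every typical $W$, all biases $x_h$ and all $\omega_h\in[\omega_0,1]$,
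\[
\langle\Gamma\,|\,W\rangle\ge N^{-2}\xi^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the mean of $f$.} Let $\kappa\ge0$ be a random integer with mean $\bar\kappa$. We claim that
\begin{equation}
\label{meanf}
\omega_0\bar\kappa\ge1+3\delta\quad\text{and}\quad\langle\kappa(\kappa-1)\rangle\le\bar\kappa^2
\qquad\Longrightarrow\qquad\langle f(\kappa)\rangle\ge\delta .
\end{equation}
Indeed, $Y=(1+3\delta)\kappa/\bar\kappa$ is at most $\omega_0\kappa$, and $\langle Y^2\rangle\le4$. The claim follows from $\min(Y,L)\ge Y-Y^2/4L$.

Under the free law, given $h_j=h$, the number $\kappa_j$ is binomial with mean $(N-1)2^{-m'}$, so (\ref{meanf}) applies. Given a typical $W$ as well, put $k_d=(N+h_dZ_d)/2$. Then
\[
\bar\kappa=(N-1)\prod_d\frac{k_d-1}{N-1}\ge(1-2c_2)\rho,\qquad
\langle\kappa(\kappa-1)\rangle=(N-1)(N-2)\prod_d\frac{(k_d-1)(k_d-2)}{(N-1)(N-2)}\le\bar\kappa^2 .
\]
So (\ref{meanf}) applies again if $c_2\le\delta/3$. The mean number of agents with history $h$ is $N\prod_d(k_d/N)\ge1/2$. Hence
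\begin{equation}
\label{meansum}
\Big\langle\sum_jf(\kappa_j)x_j^2\,\Big|\,W\Big\rangle\ge\frac\delta2\,\xi^2 .
\end{equation}

\emph{Step 2: concentration.} Let $\bar S=\rho\sum_hx_h^2$ be the mean of $S$ under the free law, and put $\gamma'=\delta\gamma^2/256$. Let $G$ be the event that $|S-\bar S|\le\gamma N/2$ and that
\begin{equation}
\label{prefix}
\sum_{j:\,x_j\in I}f(\kappa_j)x_j^2\ge-\gamma'N\quad\text{for every half-line }I .
\end{equation}
There are at most $2N$ different sums in (\ref{prefix}). By Step 1, each has nonnegative mean under the free law. The function $n\mapsto nf(n-1)$ is linear for large $n$, and hence Lipschitz on $n\ge0$. Changing one history therefore changes each sum, and also $S$, by at most a constant.

If a function of $N$ independent variables changes by at most $C'$ when one variable is changed, it deviates from its mean by $v$ or more with probability at most $2\exp(-2v^2/NC'^2)$ \cite{mcd}. Thus $G$ fails with free probability at most $e^{-c_1N}$, where $c_1>0$ does not depend on the biases. The entropy bound for binomial coefficients gives
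\[
\Pr(W)\ge\prod_d\frac{e^{-Z_d^2/N}}{N+1}\ge(N+1)^{-m}e^{-c_2^2N}.
\]
Taking also $c_2^2\le c_1/4$, we get $\Pr(G^c\,|\,W)\le e^{-c_1N/2}$.

\emph{Step 3: $\bar S\le\gamma N$.} On $G$, Lemma~\ref{small} applies. By (\ref{crude}) and (\ref{meansum}),
\[
\langle\Gamma\,|\,W\rangle\ge\Big[\frac{\delta\hat s_1}2-(3N^3+LN)e^{-c_1N/2}\Big]\xi^2\ge N^{-2}\xi^2 .
\]

\emph{Step 4: $\bar S>\gamma N$.} On $G$ we have $S\ge\gamma N/2$. By Lemma~\ref{general}(ii), each set $\{j:\tau_j^\pm>v\}$ is of the form appearing in (\ref{prefix}). Integrating over $v\in[0,P_\pm]$ and adding the two signs gives
\[
\sum_jf(\kappa_j)x_j^2\tau_j\ge-\gamma'N\tau .
\]
Let $x_j^\pm=\max(\pm x_j,0)$. Then $\sum_jx_j^\pm\ge(S-|X|)/2$, and the sequences $\tau_j^\pm$ and $(x_j^\pm)^2$ are similarly ordered. Chebyshev's sum inequality and Cauchy--Schwarz give
\[
\sum_jx_j^2\tau_j\ge\sum_\pm\frac{P_\pm}2\sum_j(x_j^\pm)^2\ge\frac{\tau\,[\max(S-|X|,0)]^2}{8N}.
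\]
If $|X|\le\gamma N/4$, this shows that $\delta\sum_jx_j^2\tau_j\ge2\gamma'N\tau$. Otherwise $X^2/10\ge2\gamma'N$. In both cases (\ref{main}) and Lemma~\ref{general}(i) give, on $G$,
\[
\Gamma\ge\frac{Xs+4\tau}{10}+\frac{\gamma'}2N\tau\ge\frac{\gamma'}2(Xs+N\tau)\ge\frac{\gamma'}2 .
\]
By (\ref{crude}), the contribution of $G^c$ is exponentially small. Since $\xi\le1$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

We define good bulletins by induction on the date. Let $E_t$ be the event that the bulletins of all days before $t$ were good, and that the window of the $m'$ days before $t$ is typical. This event is determined by $Z(1),\dots,Z(t-1)$. A bulletin $b$ on day $t$ is \emph{good} if $\Pr(E_t^c\,|\,b)\le N^{-6}$.

We claim that all biases vanish at a good bulletin. Assume this for the days before $t$. Given any attendance record in $E_t$, the histories then have the law used in Lemma~\ref{positive}. With (\ref{crude}), a good bulletin satisfies
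\[
\langle\Gamma\,|\,b\rangle\ge\big[(1-N^{-6})N^{-2}-3N^{-3}\big]\xi^2 .
\]
The bracket is positive, so (\ref{gamma}) forces $\xi=0$. This proves the claim.

Let $\varepsilon_t$ be the probability that some bulletin up to day $t$ is not good. Under coin tossing, $\sum_d|Z_d|$ is the maximum of $2^{m'}$ sums of $m'N$ independent signs. By Hoeffding's inequality, a window is atypical with probability at most
\[
\varepsilon=2^m\exp(-c_2^2N/2m)\le e^{-c_3N/\ln N},
\]
for a constant $c_3>0$. Hence $\Pr(E_t^c)\le\varepsilon_{t-1}+\varepsilon$.

If the bulletin is the whole record, it is good whenever $E_t$ occurs, and so $\varepsilon_t\le t\varepsilon$. For an arbitrary bulletin, Markov's inequality gives $\varepsilon_t\le\varepsilon_{t-1}+N^6(\varepsilon_{t-1}+\varepsilon)$, and so $\varepsilon_t\le(1+N^6)^t\varepsilon$. The theorem follows with $c=c_3/8$. \qed

\section{The coordinated phase}
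\label{sec6}

Now let $N<2^m\le N^2$. Each agent will usually repeat what she did $m$ days ago. The random choices of the first $m$ days then stay in her memory, and keep her number of twins small.

\subsection{The shift probability}

Let $0\le\Delta<M$ and $0<\phi\le1/(M+1)$, and put $\chi=\phi(M-\Delta)\in(0,1)$. We define $p=p(\Delta,\phi)$ by
\begin{equation}
\label{shift}
\Pr(r>\Delta)-\Pr(r<\Delta)=\chi\Pr(r=\Delta),\qquad r\sim\mathrm{Bin}(M+\Delta,p).
\end{equation}
The left side divided by $\Pr(r=\Delta)$ increases strictly with $p$, from $-\infty$ (or from $0$ if $\Delta=0$) to $+\infty$. So there is a unique solution in $(0,1)$. Setting $\phi=0$ in (\ref{shift}) would give the Nash condition of \cite{dsc}, and setting $\phi=1$, $\Delta=0$ would give the co-action response found in Sec.~V of \cite{sd}.

By (\ref{shift}), both $\Pr(r\le\Delta)$ and $\Pr(r\ge\Delta)$ exceed $1/2$. We deduce that
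\begin{equation}
\label{pbounds}
|(M+\Delta)p-\Delta|<1,\qquad p\le\frac{\Delta+1}{M+1},\qquad
\Pr(r=\Delta)\ge\frac1{2N},\qquad p\ge\frac{\chi}{2N^2}.
\end{equation}
The first bound follows from (\ref{median}), and implies the second for $\Delta\ge1$. For $\Delta=0$ the second holds because $(1-p)^M=1/(1+\chi)>1/2\ge[M/(M+1)]^M$. The third holds because, by unimodality, $\Delta$ is the most likely value in $\{r\le\Delta\}$ or in $\{r\ge\Delta\}$. The fourth follows from $Np\ge\Pr(r>\Delta)\ge\chi\Pr(r=\Delta)$.

\subsection{The strategy and its efficiency}
\label{strategy}

Call a day $t>m$ \emph{exceptional} if its bulletin reports $|Z(d)|>N^{3/5}$ for some $t-m\le d<t$, and \emph{regular} otherwise. For the short bulletin only $d=t-m$ is tested. The strategy is as follows.
\begin{itemize}
\item On the first $m$ days, and on exceptional days, everyone tosses a fair coin.
\item On a regular day $t$, the winners of day $t-m$ repeat their choice of that day. The losers of day $t-m$ reverse their choice of that day with probability $p(\Delta(t-m),\phi_t)$, and repeat it otherwise.
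\end{itemize}
Here, with products over $t-m<d<t$,
\begin{equation}
\label{phi}
\phi_t=\prod_d\frac12\Big[1+\frac{\sigma^2(d)-N}{N(N-1)}\Big]\ \ \text{(short bulletin)},\qquad
\phi_t=\prod_d\frac{M-1-\Delta(d)}{2M}\ \ \text{(complete bulletin)}.
\end{equation}
In the first case $\phi_t$ is a nonrandom number, defined recursively. Assume inductively that $\sigma^2(d)\le N$ for $d<t$. Then in both cases, on a regular day,
\begin{equation}
\label{phibounds}
(1-o(1))\,2^{1-m}\le\phi_t\le2^{1-m}\le\frac1{M+1},
\end{equation}
so the shift probability is defined. The last inequality is the assumption $\alpha>1$.

\emph{Proof of Theorem \ref{thm2}(a).} On a regular day put $\Delta=\Delta(t-m)$ and $n=M+1+\Delta$. Given the past, the number of agents who shift is $R\sim\mathrm{Bin}(n,p)$, and
\begin{equation}
\label{step}
Z(t)=(2\Delta+1-2R)\sgn Z(t-m).
\end{equation}
By (\ref{pbounds}), $\Delta-1\le np\le\Delta+2$. So the conditional mean of $Z(t)$ is at most $3$ in size, and
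\begin{equation}
\label{drift}
\langle Z(t)^2\,|\,\text{past}\rangle\le4(\Delta+2)+9=2|Z(t-m)|+15\le N .
\end{equation}
On the other days the conditional second moment is $N$. Thus $\sigma^2(t)\le N$, which closes the induction.

On every day, $Z(t)$ is conditionally a sum of $N$ independent signs with mean of size at most $3$. Hoeffding's inequality gives
\begin{equation}
\label{rare}
\Pr(|Z(t)|>N^{3/5})\le\exp(-N^{1/5}/3).
\end{equation}
So exceptional days contribute $o(1)$ to $\sigma^2(t)$, and (\ref{drift}) gives $\sigma^2(t)\le2\sigma(t-m)+16$. By induction, $\sigma^2(t)\le36N^{2^{-k}}$ for $km<t\le(k+1)m$. This is at most $72$ once $k\ge\log_2\log_2N$. \qed

\subsection{The number of followers}

Fix a regular day $t$ and the state of a marked agent. For $t-m\le d<t$, let $B_d$ be the set of other agents who chose as she did on day $d$. Her twins are the members of $\bigcap_dB_d$.

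Given the whole attendance record, the probability of the past choices is a product of $m$ factors, one for each residue class of days modulo $m$. Each factor is invariant under permutations of the agents. So, given their sizes, the $B_d$ are independent uniform subsets of the other $N-1$ agents.

We choose $\omega$ so that \emph{each member of $B_{t-m}$ follows her with probability exactly $\phi_t$}.

For the short bulletin, take $\omega=1$. The $m$ residue classes evolve independently, and each is symmetric under exchange of the restaurants. So for $d>t-m$ her state tells her nothing about $B_d$ or $|Z(d)|$. Another agent belongs to $B_d$ with probability $\Pr(a_1(d)=a_2(d))$, which is the factor in (\ref{phi}).

For a complete bulletin she knows each $|B_d|$, which is $M-1-\Delta(d)$ or $M+\Delta(d)$. We take
\begin{equation}
\label{omega}
\omega=\prod_{t-m<d<t}\frac{M-1-\Delta(d)}{|B_d|},\qquad
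0\le1-\omega\le\frac1M\sum_{t-m<d<t}|Z(d)|\le N^{-1/3}.
\end{equation}

\begin{lemma}
\label{followers}
Condition on the sizes of all the $B_d$, and suppose that $|Z(d)|\le N^{3/5}$ for $t-m\le d<t$. Let $\nu_\ell$ be the probability that she has $\ell$ followers. Then $(\ell+1)\nu_{\ell+1}\le\frac32\nu_\ell$ for all $\ell\ge1$, and $\nu_1\ge1/(10N)$.
\end{lemma}

\begin{proof}
The mean number of followers is $(1+o(1))M2^{1-m}$, which lies between $1/(2N)$ and $1+o(1)$. With $(k)_i$ the falling factorial,
\begin{equation}
\label{pgf}
\sum_\ell\nu_\ell(1+z)^\ell=\sum_i\binom{N-1}i(\omega z)^i\prod_d\frac{(|B_d|)_i}{(N-1)_i}.
\end{equation}
The Schur--Szeg\H{o} theorem \cite{szego} says that if $\sum_i\binom niU_iz^i$ and $\sum_i\binom niV_iz^i$ have only negative real zeros, then so does $\sum_i\binom niU_iV_iz^i$. Degrees below $n$ are covered by taking limits. Applied to the polynomials $(1+z)^{|B_d|}$ with $n=N-1$, it shows that (\ref{pgf}) has only real zeros. By Newton's inequalities, the support of $\nu$ is an interval, on which $(\ell+1)\nu_{\ell+1}/\nu_\ell$ is nonincreasing. As the mean is below $2$, it suffices to prove $2\nu_2\le\frac32\nu_1$.

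If this fails, then $\nu_1<\frac43\nu_2$ and $\nu_0\le\frac23\nu_1<\frac89\nu_2$. Hence $\Pr(\ell\ge2)\ge9/29$, and the mean is at least $1+\Pr(\ell\ge2)-\nu_0\ge1+1/29$. This is impossible for large $N$.

Finally, $\nu_\ell\le\nu_1(3/2)^{\ell-1}/\ell!$ for $\ell\ge1$. So the mean is at most $e^{3/2}\nu_1$, which gives the bound on $\nu_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}(b) and (c)}

By Lemma~\ref{coin}, we need only consider regular days. We now let $y\in[0,1]$ denote the probability with which the marked agent and her followers reverse their choice of day $t-m$. Let her restaurant on that day have had $k$ visitors, and put $J=k-M-1$. Let $D$ be the net number of other agents who move out of it. Given that she has $\ell$ followers, she wins with probability
\[
u_\ell(y)=(1-y)\Pr(D>J)+y\Pr(D<J).
\]
Let $D'$ and $D''$ be $D$ with the contributions of one and of two followers omitted. Then
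\begin{equation}
\label{first}
u_\ell'(y)=\Pr(D<J)-\Pr(D>J)+\ell\big[(1-y)\Pr(D'=J)-y\Pr(D'=J-1)\big].
\end{equation}

\emph{The pay-off is concave.} Put $g_\ell=\Pr(D'\in\{J-1,J\})$. Differentiating again,
\[
u_\ell''=-2\ell g_\ell+\ell(\ell-1)\big[\Pr(D''=J-1)-(1-y)\Pr(D''=J)-y\Pr(D''=J-2)\big].
\]
The variable $D'$ for $\ell-1$ followers is distributed as $D''$ for $\ell$ followers plus the contribution, $0$ or $1$, of one more agent who does not follow. So $\Pr(D''=J-1)\le g_{\ell-1}$. Under the conditions of Lemma~\ref{followers}, this gives
\begin{equation}
\label{concave}
\sum_\ell\nu_\ell u_\ell''\le\sum_{\ell\ge1}\ell g_\ell\big[(\ell+1)\nu_{\ell+1}-2\nu_\ell\big]\le-\frac{g_1}{20N}.
\end{equation}
For a complete bulletin, this shows that $u$ is concave.

For the short bulletin we must also average over the unknown sizes $|B_d|$. By (\ref{rare}), the sizes not covered by Lemma~\ref{followers} add at most $mN^2\exp(-N^{1/5}/3)$ to $u''$. On the other hand, $g_1$ does not depend on $y$. It is at least $\Pr(r=\Delta)$ for a loser, and at least $\Pr(R=\Delta+1)\ge p\Pr(r=\Delta)$ for a winner. Since $\chi\ge1/(2N)$, the bounds (\ref{pbounds}) give $g_1\ge1/(8N^4)$. So (\ref{concave}) dominates, and $u$ is again concave.

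It remains to check the first derivative at the prescribed value of $y$. There the followers act like everyone else in their restaurant, so the probabilities in (\ref{first}) do not depend on $\ell$. We may replace $\ell$ by its mean $(k-1)\phi$, where $\phi=\phi_t$.

\emph{A loser.} Here $k-1=M+\Delta$ and $J=\Delta$, and at $y=p$ the variable $D$ has the law of $r$. The binomial identities
\[
(M+\Delta)(1-p)\Pr(D'=\Delta)=M\Pr(r=\Delta),\qquad
(M+\Delta)\,p\Pr(D'=\Delta-1)=\Delta\Pr(r=\Delta)
\]
turn (\ref{first}) into
\[
u'(p)=\Pr(r<\Delta)-\Pr(r>\Delta)+\phi(M-\Delta)\Pr(r=\Delta).
\]
This vanishes by (\ref{shift}).

\emph{A winner.} Here $(k-1)\phi=\chi-\phi$ and $J=-\Delta-1$, and at $y=0$ we have $D=-R$. So
\[
u'(0)=\Pr(R>\Delta)-\Pr(R\le\Delta)-(1-\chi+\phi)\Pr(R=\Delta+1).
\]
Now $R$ is $r$ plus one more trial, and $\Pr(R=\Delta+1)=np\Pr(r=\Delta)/(\Delta+1)$. Using (\ref{shift}),
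\[
\frac{u'(0)}{\Pr(r=\Delta)}=\chi-1+2p-(1-\chi+\phi)\frac{np}{\Delta+1}.
\]
The bound $\phi\le1/(M+1)$ gives $1-\chi\ge(\Delta+1)/(M+1)$. As $n\ge M+1$, the right side is at most $p-(\Delta+1)/(M+1)$. This is not positive, by (\ref{pbounds}).

By concavity, the prescribed choice is a global maximum for winners and losers alike. This proves (b), and with (\ref{omega}) the first statement of (c).

For the second statement of (c), replace $\omega$ by $1$. The value of $u$ at the prescribed choice does not change. At any other $y$ it changes by at most the expected number of twins who do not follow, which is at most $2(1-\omega)$. So the gain is at most $(2/M)\sum_{t-m<d<t}|Z(d)|$ for every agent. By (a), this has mean $O(m/N)$ for $t>t_*+m$. \qed

\section{The steady state in the large-$N$ limit}
\label{sec7}

We now prove Theorem \ref{thm3}. Equation (\ref{poisson}) has a unique positive solution, by the argument given for (\ref{shift}). Fix $\Delta$. By (\ref{phibounds}), $\chi\to1/\alpha$ uniformly over regular days. By (\ref{pbounds}), $(M+\Delta)p$ stays bounded, and each of its limit points solves (\ref{poisson}). Zero is not a solution. Hence the number $R$ of agents who shift tends in law to a Poisson variable with mean $\mu_\Delta$. By (\ref{step}), the transition probabilities from $\Delta(t-m)$ to $\Delta(t)$ on regular days tend to those of the chain of Sec.~\ref{sec3}. Exceptional days have vanishing probability.

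All transition probabilities of the limiting chain are positive. It inherits from (\ref{drift}) the bound $\langle(2\Delta'+1)^2\rangle\le4\Delta+17$. By Foster's criterion it is positive recurrent, and so it converges to a unique stationary law $\pi_\alpha$. The convergence is uniform over the tight family of initial laws with $\langle(2\Delta+1)^2\rangle\le72$.

For fixed $j$ and large $N$, the law of $\Delta(t-jm)$ belongs to this family, by Theorem~\ref{thm2}(a). Letting first $N$ and then $j$ tend to infinity, we see that the law of $\Delta(t)$ tends to $\pi_\alpha$. The same holds for $\Delta(t-m)$.

On regular days, the conditional mean of $Z(t)^2$ converges for each value of $\Delta(t-m)$. It is bounded by $4\Delta(t-m)+17$, which is uniformly integrable. Exceptional days contribute $o(1)$. So $\sigma^2(t)$ tends to its stationary value.

Finally, $\pi_\alpha(0)>0$, so exceptional days remain negligible after conditioning on an $(M,M+1)$ split. A loser in such a split wins $m$ days later with probability $(1-p)\Pr(r>0)=(1-p)\chi/(1+\chi)$, which tends to $1/(1+\alpha)$. \qed

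\section{Summary and concluding remarks}
\label{sec8}

We have shown that myopic agents in the co-action minority game have a sharp memory threshold. The control parameter is the same ratio $\alpha=2^m/N$ as in the Challet--Zhang game, although there is no quenched disorder and no learning rule. Here $2^m$ counts private histories, and $1/\alpha$ is the number of others who share an agent's situation. Below $\alpha=1$, equilibrium forces coin tossing over the times given in Theorem~\ref{thm1}. Above it, there is an equilibrium, in the sense of Theorem~\ref{thm2}, whose volatility does not grow with $N$.

Equation (\ref{poisson}) connects the two solution concepts compared in \cite{sd}. As $\alpha\to\infty$ it becomes the Nash condition of \cite{dsc}. Then $\mu_0\to0$, and the trapping state returns. At any finite $\alpha$, the chance of having a twin is enough to make the losers move, and no resets have to be imposed at the $(M,M+1)$ split. As $\alpha$ decreases to $1$, the chance that a loser in such a split wins $m$ days later rises to $1/2$.

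Coin tossing remains an equilibrium for $\alpha>1$, and we have not discussed how the agents select between equilibria. Theorem~\ref{thm1} does not exclude efficient states that are reached only at later times. For a complete bulletin, we have not shown that the doubt in Theorem~\ref{thm2} can be set exactly to zero. The obstacle is that the shift probability would then have to depend on the whole private history. Finally, all our results are for $\lambda=0$. It would be interesting to know how the threshold moves when the agents have both memory and a long time horizon.

\end{document}
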